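# A Nyquist Rate for Zero-Violation Safety with Unknown, Drifting Input Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a system must be sampled to stay safe when its drift and its time-varying input directions are both unknown. The system has $p$ inputs and is sampled without noise every $T$ time units. The drift of the barrier value is Lipschitz in time and bounded by $F$. Its input gain vector is bounded, has norm at least one near the boundary, and changes at speed at most $\omega$. We show that no policy guarantees zero-violation safety if $1/T\le (p-2)\omega/\pi$. A two-sample rule guarantees it, given enough margin and actuation, if $1/T>(p+\pi\sqrt p+1)\omega/\pi$. We then find the exact cost of safety in high dimension. As $p\to\infty$ with $c=p\omega T<\pi$ fixed and the margin free, the least worst-case control power of a deterministic safe policy tends to
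$$\frac{F^2}{\max_{\pi/2\le k\le\pi}\ \sin^2k\,(1-c^2/k^2)}.$$
Finally, the rate $4\sqrt p\,\omega$ suffices if a small probability of violation over a finite horizon is allowed.

## I. Introduction

A controller can do without a model of the drift if it knows which way to push. Ray, Nakahira and Kar [1] use this idea to produce safe actions from an arbitrarily short history, with a number of samples that does not grow with the dimension. They assume that the singular vectors of the input matrix are known at every instant. After a fault, or under a shifting load, these vectors may be unknown and may keep moving. The controller must then learn them continually, through the same actions that keep it safe.

This leads to three questions.

1. Fundamental limits: what sampling rate replaces knowledge of the singular vectors, and can the history still be short?
2. Achievable performance: how much control effort does the missing knowledge cost at a given rate?
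3. Safe exploration: do the limits change if rare violations are tolerated?

We answer them for the time-varying, noise-free model of Section II, with the safety margin as a design parameter.

1. *A sharp rate with two samples.* The critical sampling rate is $(1+O(p^{-1/2}))\,p\omega/\pi$ (Theorems 1 and 2). To leading order, this is the Nyquist rate of $p$ signals of angular bandwidth $\omega$, although nothing is assumed to be bandlimited.
2. *The exact cost.* For deterministic policies and $p\to\infty$, we determine the optimal power at each value of $p\omega T$ (Theorems 3 and 4). The formula also covers an input direction known to within a given angle. A history whose length is independent of both dimensions comes arbitrarily close to this optimum.
3. *Zero risk against small risk.* Random probing needs a rate of only $4\sqrt p\,\omega$, with a margin logarithmic in the horizon and in the inverse risk (Theorem 5).

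**Related Work.** Barrier-function filters with a known model are developed in [2]. Besides [1], the closest works are [3] and [4]. Ornik, Israel and Topcu [3] learn local dynamics by perturbing each input in turn and bound the resulting error. Our probing steps follow theirs. Capone, Cosner, Ames and Hirche [4] obtain high-probability safety by bandit exploration at a sufficiently high sampling rate. They use a kernel model and allow measurement noise, which we do not. Both works give sufficient conditions, whereas we obtain matching necessary and sufficient ones, including the leading constants. Nussbaum gains [5] and extremum seeking [6] handle unknown control directions using continuous measurements.

Limits of feedback under an unknown drift are studied in [7], [8], and limits on identifying slowly varying systems in [9]. Saligrama [10] bounds the information that a safe controller can collect before it commits to a model. We know of no earlier determination of the rate or the power found here.

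Two of our tools are classical. Wirtinger's inequality [11] is standard in irregular sampling [12] and sampled-data control [13]. Hiding vectors orthogonally to an algorithm's queries is the resisting-oracle method of optimization [14].

**Organization of the paper.** Section II states the problem. Section III gives the limits and the algorithms that meet them. Section IV treats exploration, and Section V concludes. The proofs are in the Appendix.

**Notation.** Norms are Euclidean, $e_1,\dots,e_p$ is the standard basis, and $y_+=\max(y,0)$. Step $n$ is the interval $[nT,(n+1)T)$, and $y[n]=y_{nT}$. Statements about derivatives hold almost everywhere.

## II. Model and Problem Statement

**System model.** Consider
$$\dot x_t=f(t,x_t)+g(t,x_t)u_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^p,$$
with $f$ and $g$ unknown and solutions existing for all $t\ge0$. A nominal controller is included in $f$, so $u_t$ is the safety correction. For a known continuously differentiable barrier function $\phi$, put $h_t=\phi(x_t)$. Then
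$$\dot h_t=a_t+\langle b_t,u_t\rangle,\qquad a_t=\langle\nabla\phi,f\rangle,\quad b_t=g^\top\nabla\phi. \tag{1}$$

Let $F,L,\omega>0$ and $M\ge1$ be known, and let $\theta>0$ be the margin. We assume the following along the closed-loop trajectory.

1. **Assumption 1.** $|a_t|\le F$, and $t\mapsto a_t$ is $L$-Lipschitz.
2. **Assumption 2.** $t\mapsto b_t$ is $\omega$-Lipschitz, $\|b_t\|\le M$, and $\|b_t\|\ge1$ whenever $h_t\le2\theta$.

Theorems 3 and 4 also allow prior knowledge, measured by $s\in(0,1]$.

3. **Assumption 3.** $\|b_t-b_{t,1}e_1\|\le s\|b_t\|$.

Thus $s$ bounds the sine of the angle between $b_t$ and a known axis. For $s=1$ the assumption is vacuous. When $d=1$, the direction of $b_t$ is the leading right singular vector of $g$, so $s\to0$ approaches the knowledge assumed in [1].

If $a_t$ and $b_t$ depend on the state, then $L$ and $\omega$ must account for the motion caused by the actions.

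**Safety specifications.** The safe set is $\{\phi\ge0\}$. A policy is *zero-violation safe with margin $\theta$* if, on every system satisfying the assumptions, $h_0\ge\theta$ implies $h_t\ge0$ for all real $t\ge0$. A randomized policy must achieve this with probability one. A policy *recovers* if, from every initial state, $h_t\ge0$ for all sufficiently large $t$.

**Problem statement and design objectives.** A policy holds an action $u[n]$ during step $n$. This action is a measurable function of $x[0],\dots,x[n]$ and, for a randomized policy, of a random seed. Our algorithms use only recent actions, barrier values, and the slopes
$$z[n]=(h[n+1]-h[n])/T.$$

We seek the periods $T$ at which zero-violation safety is possible, and the power that it requires. For $T=c/(p\omega)$, define
$$P_p(c,s)=\inf\ \sup\ \limsup_{t\to\infty}\frac1t\int_0^t\|u_r\|^2\,dr .$$
The infimum is over margins $\theta$ and deterministic policies that are zero-violation safe with margin $\theta$, with $\inf\emptyset=\infty$. The supremum is over systems satisfying Assumptions 1–3 with $h_0\ge\theta$. For comparison, cancelling the drift with a known model needs power $F^2$ in the worst case.

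## III. Safe Control Algorithms

### A. The critical sampling rate

We begin with a limit that holds regardless of memory, action size, margin or randomization.

**Theorem 1 (Fundamental limit on the rate).** *Let $p\ge3$ and $(p-2)\omega T\ge\pi$. Take $d=1$, $\phi(x)=x$ and any $x_0>0$. For every policy there is a time-varying system satisfying Assumptions 1 and 2, with $\|b_t\|\equiv1$, that becomes unsafe by time $4x_0/F+T$ with positive probability.*

In these systems $g$ has full row rank and its singular value is known. Only its singular vectors are missing.

The following rule nearly meets the limit, using two samples and the last action. For $\eta>0$ and an integer $N\ge1$, set
$$A=\frac F\eta,\qquad \Lambda=T(F+MA),\qquad A'=\frac{F+(N+1)\Lambda/T}{\eta},\qquad \theta=(N+2)\Lambda .$$
A *probe* is an action $A\xi$ with $\|\xi\|=1$. It *succeeds* if its slope satisfies $|z|>A(\omega T+2\eta)$, and *fails* otherwise.

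> **Algorithm 1: Probe and Push.** Set $u[-1]=0$. At step $n$:
>
> 1. If $h[n]\ge\theta$, play $0$.
> 2. Otherwise, if $u[n-1]=A\xi$ was a successful probe, play the *push* $A'\operatorname{sgn}(z[n-1])\,\xi$.
> 3. Otherwise, play the probe $Ae_{i+1}$ if $u[n-1]=Ae_i$, with $e_{p+1}=e_1$. If the last action was not a probe, play $Ae_1$.

**Theorem 2 (Safety with two samples).** *Suppose $(p+\pi\sqrt p+1)\,\omega T<\pi$. There are $\eta$ and $N$, depending only on $p$ and $\omega T$, such that under Assumptions 1 and 2, Algorithm 1 is zero-violation safe with margin $\theta$ and recovers.*

### B. The least power

Algorithm 1 uses large actions. The effort that is actually needed is governed by
$$R(c,s)=1-s^2+\max_{\pi/2\le k\le\pi}\ \sin^2k\,\Big(s^2-\frac{c^2}{k^2}\Big). \tag{2}$$

**Theorem 3 (Fundamental limit on the power).** *Fix $c,\epsilon>0$ and $s\in(0,1]$. Let $p$ be sufficiently large in terms of these, and let $T=c/(p\omega)$. Take $d=1$, $\phi(x)=x$ and any $x_0$. For every deterministic policy there is a time-varying system satisfying Assumptions 1–3, with $a_t\equiv-F$ and $\|b_t\|\equiv1$, on which*
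$$\langle b_t,u_t\rangle\le\sqrt{R(c,s)+\epsilon}\;\|u_t\|\qquad\text{for all }t\ge0 .$$
*If the policy keeps this system safe, its long-run power is at least $F^2/(R(c,s)+\epsilon)$.*

To meet this limit, we let the action itself store a scaled estimate of $b_t$. Its coordinates are refreshed in turn and decay between refreshes.

We state the algorithm in units where $F=\omega=1$, obtained by replacing $(t,h,u)$ with $(\omega t,\omega h/F,u/F)$. Its parameters are $k\in(\pi/2,\pi)$, a sweep time $\tau>c$, an integer $m\ge1$, a probe size $\sigma\in(0,1]$ and a margin $\theta\ge1$. Put
$$\nu=\frac k\tau,\qquad \kappa=-\nu\cot k>0,\qquad \rho=1-\frac{1+\kappa^2s^2}{\nu^2+\kappa^2}=1-s^2+\sin^2k\Big(s^2-\frac{\tau^2}{k^2}\Big). \tag{3}$$
We require $\rho>0$ and $c(m+2)/m<\tau$. The gain is
$$K(h)=\bar K\min\{1,(1-h/\theta)_+\},\qquad \bar K=4/\rho .$$

Split $\{2,\dots,p\}$ into $\lceil(p-1)/m\rceil$ groups of size at most $m$. Divide time into blocks of length $D=(m+2)T$, starting at the times $t_j=jD$. Assign the groups to the blocks cyclically, and let $G_j$ be the group of block $j$ together with the index $1$.

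> **Algorithm 2: Refresh and Decay.** Set $\bar u_0=0$. In block $j$:
>
> 1. Play $\bar u_j$ for one step and record the slope $z_0$.
> 2. If $K(h_{t_j})>0$, play $\bar u_j+\sigma e_i$ for one step for each $i\in G_j$, and record the slope $z_i$.
> 3. Play $\bar u_j$ in any remaining steps.
> 4. For $i\in G_j$, set $\bar u_{j+1,i}=K(h_{t_j})(z_i-z_0)/\sigma$, read as $0$ if $K(h_{t_j})=0$. For $i\notin G_j$, set $\bar u_{j+1,i}=e^{-\kappa D}\bar u_{j,i}$.

The algorithm needs only the clock, the last $m+3$ samples, and the actions between them. After a full cycle of blocks with $h\ge\theta$, its correction is exactly zero.

We compare it with the model-based correction evaluated along the same trajectory:
$$u^*_t=(-a_t)_+\,b_t/\|b_t\|^2\ \text{ if }h_t<\theta,\qquad u_t^*=0\ \text{ otherwise.}$$
When $h_t<\theta$, this is the smallest action that gives $\dot h_t\ge0$. Its norm is at most $F$.

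**Theorem 4 (Safety at the least power).** *Fix $c,\epsilon>0$ and $s\in(0,1]$ with $R(c,s)>0$. There are parameters for Algorithm 2, depending only on $c,s,M,\epsilon$ in the units above, with the following properties. For all sufficiently large $p$, with $T=c/(p\omega)$, and for every system of any state dimension satisfying Assumptions 1–3:*

1. *If $h_0\ge\theta$, then $h_t>0$ for all $t$. For arbitrary $h_0$, we have $h_t>0$ for all $t\ge4(\theta+|h_0|)/F$.*
2. *The actions are bounded by a constant independent of $p$ and $d$.*
3. *With a remainder bounded uniformly in $t$,*
$$\int_0^t\|u_r\|^2dr\le\frac1{R(c,s)}\int_0^t\|u^*_r\|^2dr+\epsilon F^2t+O(1).$$

Since $\epsilon$ is arbitrary, Theorems 3 and 4 give, for fixed $F,L,M,\omega$,
$$\boxed{\ \lim_{p\to\infty}P_p(c,s)=\frac{F^2}{R(c,s)}\ }$$
where the limit is $\infty$ if $R(c,s)=0$.

Without prior knowledge, the cost is about $1.5F^2$ at $c=1$ and $7.1F^2$ at $c=2$. As $c\uparrow\pi$,
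$$R(c,1)\sim\frac2\pi\max_{c\le k\le\pi}(\pi-k)^2(k-c)=\frac{8(\pi-c)^3}{27\pi},$$
so the limiting power diverges cubically at the Nyquist rate.

For $s<1$, pushing along the known axis alone costs $F^2/(1-s^2)$. By (2), $R(c,s)>1-s^2$ exactly when $c<\pi s$. Learning the other directions therefore lowers the limiting power exactly when the sampling rate exceeds $p\omega/(\pi s)$.

## IV. Application to Safe Exploration

Both algorithms can protect a learning agent whose action is included in $f$. The proof of Theorem 2 does not use the Lipschitz bound on $a_t$. The agent may therefore change its action arbitrarily, as long as $|a_t|\le F$ and Assumption 2 holds. The proof of Theorem 4 uses that bound only within a block, so the agent may redraw its action between blocks.

In learning problems, a small probability of violation is often acceptable. For large $p$, this lowers the required rate from order $p$ to at most order $\sqrt p$.

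**Theorem 5 (Random probing).** *Suppose Assumptions 1 and 2 hold and $4\sqrt p\,\omega T\le1$. Run Algorithm 1 with $\eta=1/(24\sqrt p)$ and any $N\ge1$, drawing each probe direction independently and uniformly from $\{\pm p^{-1/2}\}^p$. If $h_0\ge\theta$, the probability of a violation in the first $H$ steps is at most $H(13/16)^N$.*

The margin is linear in $N$, so it grows logarithmically with the horizon. In contrast, at the rates covered by Theorem 1, zero risk needs a margin that grows linearly with the horizon.

## V. Conclusion and Future Work

When input directions are unknown and drift, a short history still suffices for zero-violation safety. The dimension enters through the sampling rate, with leading term $p\omega/\pi$, and (2) gives the limiting cost at each rate.

Our lower bounds use time variation and make no claim about time-invariant systems. We have not optimized the margin, which may be large compared with a given safe set. The exact threshold at finite $p$, the optimal power of randomized policies, and the effect of measurement noise remain open.

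## APPENDIX

## VI. Proof of Theorem 2

We first show that it is enough for probes to succeed regularly.

**Lemma 1.** *Run Algorithm 1 with any unit probe directions. Suppose that no $N$ consecutive steps before time $t$ are all failed probes. If $h_0\ge\theta$, then $h>0$ on $[0,t]$. If no such run ever occurs, then from any $h_0$ the system is eventually safe forever.*

*Proof.* Suppose a probe $A\xi$ ending at time $t'$ succeeds, with $z>0$; the other sign is symmetric. By (1), the mean of $\langle b,\xi\rangle$ over that step exceeds $\omega T+\eta$. For $0<r\le T$, its mean over $[t',t'+r]$ differs from this by at most $\omega(T+r)/2\le\omega T$. During the push, therefore,
$$h_{t'+r}-h_{t'}\ge r(A'\eta-F)=r(N+1)\Lambda/T .$$
During any other step, $h$ changes by at most $\Lambda$.

A maximal stretch of steps with $h[n]<\theta$ consists of cycles, each with at most $N$ probes followed by a push. The last cycle may be incomplete. Within a cycle, $h$ falls at most $N\Lambda$ below its starting value, and a complete cycle raises it by at least $\Lambda$.

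A stretch that follows a sample with $h\ge\theta$ starts at or above $\theta-\Lambda$. Throughout it, $h\ge\theta-(N+1)\Lambda>0$. The same bound holds during steps that start with $h\ge\theta$. Finally, an initial stretch must end, because each cycle gains $\Lambda$. ∎

We use Wirtinger's inequality [11]: an absolutely continuous $y$ that vanishes at both ends of an interval of length $\ell$ satisfies $\int y^2\le(\ell/\pi)^2\int\dot y^2$ on that interval.

*Proof (Theorem 2).* The hypothesis allows us to choose $\eta>0$ and an integer $q\ge3$ with
$$\frac{(p+1)\omega T}{\pi}\sqrt{\frac q{q-2}}+\sqrt p\,(\omega T+3\eta)<1. \tag{4}$$
Set $N=qp$. Suppose $N$ consecutive steps are failed probes, and let $I$ be the interval they occupy. Let $I'$ be $I$ without its first and last $p$ steps. On $I$ we have $h_t\le\theta+\Lambda\le2\theta$, so $\|b_t\|\ge1$.

A failed probe of coordinate $i$ contains a time at which $|b_{t,i}|\le\omega T+3\eta$, by the mean value theorem. Choose one such time in each probe. For each $i$, successive chosen times are at most $(p+1)T$ apart. Let $l_{t,i}$ interpolate $b_{t,i}$ linearly between them. Then $l$ is defined on $I'$, and $\|l_t\|\le\sqrt p\,(\omega T+3\eta)$.

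On each gap, $\dot l_i$ is the mean of $\dot b_i$, so $\int(\dot b_i-\dot l_i)^2\le\int\dot b_i^2$. Applying Wirtinger's inequality on every gap and summing gives
$$\|b-l\|_{L^2(I')}\le\frac{(p+1)T}{\pi}\|\dot b\|_{L^2(I)}\le\frac{(p+1)\omega T}{\pi}\sqrt{|I|}.$$
The triangle inequality and (4) now give $\|b\|_{L^2(I')}<\sqrt{|I'|}$. This contradicts $\|b_t\|\ge1$, so Lemma 1 applies. ∎

## VII. Proof of Theorem 4

We work in units $F=\omega=1$, so $T=c/p$. By (2), (3) and continuity, we can choose $k$ and $\tau>c$ with $\rho>0$ and
$$1/\rho\le1/R(c,s)+\epsilon/2. \tag{5}$$
Note that $\rho\le1$. Choose $m$ with $c(m+2)/m<\tau$.

Below, $C$ denotes constants depending only on $M,s,k,\tau$. The parameters $\sigma\le1\le\theta$ will be fixed in terms of $C$ and $\epsilon$, and $p$ is taken large after that.

Coordinate $i$ is *refreshed* at time $t_{j+1}$ if $i\in G_j$. For large $p$ we have $\lceil(p-1)/m\rceil D\le\tau$, so every coordinate is refreshed in every closed interval of length $\tau$. Write $K_t=K(h_t)$ and $\beta_t=K_tb_t$. Define the ideal action by
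$$\mu_{t,i}=e^{-\kappa(t-r_i)}\beta_{r_i,i},$$
where $r_i\le t$ is the latest refresh of coordinate $i$. Before the first refresh, set $\mu_{t,i}=0$.

**Lemma 2.** *Let $B=\bar K(M+\tau)$. For all sufficiently large $p$ and all $t$, we have $\|\mu_t\|\le B$ and $\|u_t-\mu_t\|\le2\sigma$.*

*Proof.* Restrict attention to the coordinates already refreshed, and let $\Pi_r$ project onto those with $r_i\le r$. On these coordinates,
$$(b_{r_i,i})_i=b_t-\int_{(t-\tau)_+}^t\Pi_r\dot b_r\,dr .$$
This vector has norm at most $M+\tau$. Since $|\mu_{t,i}|\le\bar K|b_{r_i,i}|$, the first bound follows.

For the second bound, we show by induction that $\|\bar u_j-\mu_t\|\le\sigma$ throughout block $j$. Both vectors vanish in block $0$. Assume the claim for the blocks before $j$. In those blocks the base action has norm at most $B+1$, and $|\dot h|\le\bar H:=1+M(B+2)$.

Suppose coordinate $i$ is probed in block $j'<j$. Within that block, $a_t+\langle b_t,\bar u_{j'}\rangle$ is $(L+B+1)$-Lipschitz. Hence
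$$\Big|\frac{z_i-z_0}{\sigma}-b_{t_{j'+1},i}\Big|\le D\Big(1+\frac{L+B+1}{\sigma}\Big).$$
Also, $K_t$ changes by at most $\bar K\bar HD$ within a block. It follows that
$$|\bar u_{j'+1,i}-\beta_{t_{j'+1},i}|\le C'D\qquad(i\in G_{j'}),$$
with $C'$ independent of $p$ and $j$. If the gain was zero and no probe was made, the same bound follows from the variation of $K_t$ alone.

Between refreshes, $\bar u$ and $\mu$ decay by the same factor per block. So $|\bar u_{j,i}-\mu_{t_j,i}|\le C'D$ for every $i$, and throughout block $j$,
$$\|\bar u_j-\mu_t\|\le C'D\sqrt p+\kappa DB .$$
Since $D=(m+2)c/p$, this is at most $\sigma$ for large $p$, uniformly in $j$. Finally, $\|u_t-\bar u_j\|\le\sigma$. ∎

The next lemma is a Wirtinger inequality with one free end. It explains the choice of $\kappa$.

**Lemma 3.** *If $y$ is Lipschitz on $[0,\ell]$, with $\ell\le\tau$ and $y(0)=0$, then*
$$\int_0^\ell(\dot y+\kappa y)^2\ge(\nu^2+\kappa^2)\int_0^\ell y^2 .$$

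*Proof.* Let $\psi(r)=\nu\cot(\nu r)$ on $(0,\tau]$. Then $\dot\psi=-\nu^2-\psi^2$ and $\psi\ge\psi(\tau)=-\kappa$. Expanding both sides verifies the identity
$$(\dot y+\kappa y)^2-(\nu^2+\kappa^2)y^2=(\dot y-\psi y)^2+\frac{d}{dr}\big[(\psi+\kappa)y^2\big].$$
Integrate over $(0,\ell]$. The bracket tends to $0$ as $r\downarrow0$ and is nonnegative at $\ell$. ∎

**Lemma 4.** *Let $W(h)=2\int_h^\infty K(y)\,dy$. For all sufficiently large $p$ and all $0\le t'\le t$,*
$$W(h_t)-W(h_{t'})+\int_{t'}^t\|u_r\|^2dr\le\int_{t'}^t\Big(-2K_ra_r-\rho K_r^2\|b_r\|^2+C(\sigma+\theta^{-1})\Big)dr+C. \tag{6}$$

*Proof.* Lemma 2 gives $|\dot h|\le\bar H$, so $\|\dot\beta_t\|\le K_t+\bar KM\bar H/\theta$. Assumption 2 gives $K_t\le\|\beta_t\|\le\bar KM$. Thus
$$\|\dot\beta_t\|^2\le\|\beta_t\|^2+C/\theta. \tag{7}$$

Put $E=\beta-\mu$, so that $\|E\|\le C$. Each $E_i$ vanishes at a refresh of coordinate $i$. Until the next refresh, it satisfies $\dot E_i+\kappa E_i=\dot\beta_i+\kappa\beta_i$. Coordinate $1$ is refreshed after every block, so $|E_1|\le CD\le C\sigma$ after time $D$, for large $p$.

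For $i\ge2$, apply Lemma 3 between successive refreshes in $[t',t]$, and from the last of them to $t$. The remaining times lie in $[t',t'+\tau]$, where all coordinates together contribute at most $C$. Therefore
$$\sum_{i\ge2}\int_{t'}^tE_i^2\le\frac{1}{\nu^2+\kappa^2}\sum_{i\ge2}\int_{t'}^t(\dot\beta_i+\kappa\beta_i)^2+C\le\int_{t'}^t\frac{\|\dot\beta\|^2+\kappa^2s^2\|\beta\|^2}{\nu^2+\kappa^2}+C .$$
The last step uses Assumption 3, and the fact that the cross terms integrate to a bounded boundary term.

Now add coordinate $1$, use (7) and (3), and replace $\mu$ by $u$ using Lemma 2. This gives
$$\int_{t'}^t\|\beta-u\|^2\le(1-\rho)\int_{t'}^t\|\beta\|^2+C(\sigma+\theta^{-1})(t-t')+C .$$
By (1), $-2\langle\beta_t,u_t\rangle=\frac d{dt}W(h_t)+2K_ta_t$. Expanding the square gives (6). ∎

*Proof (Theorem 4).* With $C$ as in (6), fix $\sigma$ and $\theta$ so that $C(\sigma+\theta^{-1})\le\min(1,\epsilon/2)$. In particular, $C\le\theta$.

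Whenever $h_r\le\theta/4$, we have $K_r\ge3/\rho$. The integrand on the right of (6) is then at most $K_r(2-\rho K_r)+1\le-2/\rho$. So if $h\le\theta/4$ on $[t',t]$,
$$W(h_t)-W(h_{t'})\le\theta-2(t-t')/\rho. \tag{8}$$

The function $W$ is nonnegative and nonincreasing, with $W(0)=\bar K\theta$ and $W(\theta/4)=\frac9{16}\bar K\theta$. A descent from $\theta/4$ to $0$ would raise it by $\frac7{16}\bar K\theta\ge\frac74\theta$, contradicting (8). Hence $h$ stays positive once it has been at least $\theta/4$.

If $h\le\theta/4$ on $[0,t]$, then (8) gives
$$2t/\rho\le W(h_0)+\theta\le2\bar K(\theta+|h_0|),$$
that is, $t\le4(\theta+|h_0|)$. This proves part 1. Part 2 follows from Lemma 2, which gives $\|u_t\|\le B+2$.

For part 3, we claim that
$$-2K_ra_r-\rho K_r^2\|b_r\|^2\le\|u_r^*\|^2/\rho .$$
If $h_r<\theta$, this follows by maximizing the left side over $K_r\ge0$. Otherwise both sides vanish. Insert this in (6) with $t'=0$, and use $W\ge0$, $\|u^*_r\|\le1$ and (5). ∎

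## VIII. Proof of Theorem 1

We first hide the input direction from a fixed sequence of actions.

**Lemma 5.** *Let $p\ge3$ and $(p-2)\omega T\ge\pi$. For any sequence $u[0],u[1],\dots$, there is an $\omega$-Lipschitz path of unit vectors $b_t$ with $\langle b_t,u[n]\rangle=0$ throughout every step $n$.*

*Proof.* Let $q=\lfloor(p-1)/2\rfloor$, so $p-2\le2q\le p-1$. For $j\ge0$, choose a unit vector $v_j$ orthogonal to the at most $2q$ actions $u[n]$ with $(j-1)q\le n<(j+1)q$. Choose the signs successively so that $\langle v_j,v_{j+1}\rangle\ge0$.

On $[jqT,(j+1)qT]$, move from $v_j$ to $v_{j+1}$ along the shortest arc at constant speed. Both endpoints, and hence the whole arc, are orthogonal to the actions of this interval. The speed is at most $\pi/(2qT)\le\omega$. ∎

To handle randomized policies, we let small changes in the drift mask the remaining responses.

*Proof (Theorem 1).* Put $N=\lfloor4x_0/(FT)\rfloor+1$ and $\eta=\min(F,LT)/4$. For $\lambda\in\mathbb R^N$, let $a^\lambda$ equal $-F/2$ plus, on each step $n<N$, a symmetric tent of height $2\lambda_n$ that vanishes at the ends of the step. Its mean on that step is $-F/2+\lambda_n$. If $\lambda\in[-\eta,\eta]^N$, then $a^\lambda$ satisfies Assumption 1.

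Let $\zeta$ be the policy's seed. For $y\in\mathbb R^N$, let $u[n](\zeta,y)$ be the action chosen after observing the slopes $y_j-F/2$, $j<n$. For a path $b$, let $\bar b_n$ be its mean on step $n$. The system $\dot x=a^\lambda_t+\langle b_t,u_t\rangle$ produces the slopes $y_n-F/2$ exactly when
$$\lambda_n=y_n-\langle\bar b_n,u[n](\zeta,y)\rangle,\qquad 0\le n<N. \tag{9}$$
For fixed $b$, the map $(\zeta,y)\mapsto(\zeta,\lambda)$ shifts each coordinate by a function of the seed and the earlier coordinates. It is therefore a bijection with measurable inverse. By Fubini's theorem, it preserves the product of the seed's law and Lebesgue measure.

Take a countable family that is dense, in the uniform norm, among the $\omega$-Lipschitz unit paths on $[0,NT]$. For each $b$ in the family, let
$$\mathcal E_b=\big\{(\zeta,y):\ |y_n|\le\eta/2\ \text{ and }\ |\langle\bar b_n,u[n](\zeta,y)\rangle|\le\eta/2\ \text{ for all }n<N\big\}.$$
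By Lemma 5 and density, these sets cover all pairs with $y\in[-\eta/2,\eta/2]^N$. So some $\mathcal E_b$ has positive measure.

Its image under (9) has positive measure and satisfies $\lambda\in[-\eta,\eta]^N$. By Fubini's theorem, there is one such $\lambda$ for which, with positive probability, all $N$ slopes are at most $\eta/2-F/2\le-F/4$. On that event, $x_{NT}\le x_0-NTF/4<0$. Extend $a^\lambda$ and $b$ as constants after time $NT$. ∎

## IX. Proof of Theorem 3

Rescale time so that $pT=1$, and hence $\omega=c$. We build $b_t$ from overlapping pulses in orthogonal directions. Each pulse stays orthogonal to the actions for almost one unit of time. The first lemma supplies the shape of the pulses.

**Lemma 6.** *Let $0<\chi<\min(\pi,c/s)$ and $\epsilon'>0$. There are $\ell\in(0,1)$, $\Delta>0$, and a continuous, piecewise $C^1$ function $w$ on $\mathbb R$ with compact support in $[0,\infty)$, all independent of $p$, with the following property. The sum $Z_t=\sum_{j\in\mathbb Z}w(t-j\Delta)^2$ is positive for all $t$, and*
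$$\frac{s^2}{Z_t}\sum_j\dot w(t-j\Delta)^2\le c^2,\qquad 1-s^2+\frac{s^2}{Z_t}\sum_{j:\,t-j\Delta>\ell}w(t-j\Delta)^2\le R(s\chi,s)+\epsilon'. \tag{10}$$

*Proof.* The function $k^3/(k-\tan k)$ is continuous on $(\pi/2,\pi)$, with limits $0$ and $\pi^2$ at the endpoints. Choose $k$ at which it equals $\chi^2$. Define $w_0(r)=0$ for $r<0$, and
$$w_0(r)=\sin kr\quad(0\le r\le1),\qquad w_0(r)=e^{(r-1)k\cot k}\sin k\quad(r>1).$$
Direct integration gives
$$\int w_0^2=\frac{k-\tan k}{2k},\qquad\int\dot w_0^2=\frac{k^2}2,\qquad\int_1^\infty w_0^2=-\frac{\sin^2k\,\tan k}{2k}.$$
Consequently,
$$s^2\frac{\int\dot w_0^2}{\int w_0^2}=s^2\chi^2<c^2,\qquad 1-s^2+s^2\frac{\int_1^\infty w_0^2}{\int w_0^2}=1-s^2+s^2\sin^2k\Big(1-\frac{\chi^2}{k^2}\Big)\le R(s\chi,s).$$

Obtain $w$ by cutting off $w_0$ smoothly far out in its tail, and replace the lower limit $1$ by a nearby $\ell<1$. These changes alter the two ratios by as little as we wish. After multiplication by $\Delta$, the sum $Z_t$ and the sums in (10) are Riemann sums of piecewise continuous, compactly supported functions. They converge to the corresponding integrals uniformly in $t$ as $\Delta\to0$. Take $\Delta$ small enough. ∎

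*Proof (Theorem 3).* By (2), $R$ is continuous and $R(c,s)=R(\min(c,\pi s),s)$. We can therefore choose $\chi$ and $\epsilon'$ in Lemma 6 with $R(s\chi,s)+\epsilon'\le R(c,s)+\epsilon$. Choose an integer $J$ such that $w$ is supported in $[0,J\Delta]$. Take $p$ large enough that $\ell p+J+3<p$.

We construct unit vectors $v_j$ for $j\ge-J$ by induction. Given the vectors with smaller index, put
$$b_t^{(j)}=\sqrt{1-s^2}\,e_1+\frac{s}{\sqrt{Z_t}}\sum_{-J\le i<j}w(t-i\Delta)v_i .$$
Let $u^{(j)}$ be the policy's action on the auxiliary system $\dot x=-F+\langle b^{(j)}_t,u_t\rangle$, started at $x_0$. On $[j\Delta,j\Delta+\ell]\cap[0,\infty)$ it takes at most $\ell p+2$ values. Choose $v_j$ orthogonal to these values, to $e_1$, and to the preceding $J$ vectors (or to all preceding vectors, if there are fewer). This is possible because there are fewer than $p$ constraints.

Adding the pulse $j$ does not change the run up to time $j\Delta+\ell$. Indeed, the added term is proportional to $w(t-j\Delta)\langle v_j,u_t^{(j)}\rangle$, which vanishes until then. By induction on the steps, the samples and actions coincide. The same holds for each later pulse, so $u^{(i)}=u^{(j)}$ up to time $j\Delta+\ell$ for all $i\ge j$.

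Let $b$ be the full sum, and let $u$ be the policy's action on $\dot x=-F+\langle b_t,u_t\rangle$. Since $b=b^{(i)}$ on $[0,i\Delta]$ for every $i\ge0$, we also have $u=u^{(j)}$ up to time $j\Delta+\ell$. Hence
$$\langle v_j,u_t\rangle=0\qquad\text{whenever }t\ge0\text{ and }0\le t-j\Delta\le\ell. \tag{11}$$

At any $t\ge0$, every nonzero term of $Z_t$ has index at least $-J$. The corresponding vectors $v_j$ are orthonormal and orthogonal to $e_1$. Thus $\|b_t\|=1$ and Assumption 3 holds. For a nonvanishing path $y$, the speed of $y/\|y\|$ is at most $\|\dot y\|/\|y\|$. Applying this to $y_t=\sum_jw(t-j\Delta)v_j$, the first part of (10) gives $\|\dot b_t\|\le c=\omega$.

By (11), only $e_1$ and the pulses with $t-j\Delta>\ell$ contribute to $\langle b_t,u_t\rangle$. The second part of (10) and the Cauchy–Schwarz inequality give
$$\langle b_t,u_t\rangle\le\sqrt{R(c,s)+\epsilon}\,\|u_t\|.$$
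If the system stays safe, then for every $t$,
$$Ft-x_0\le\int_0^t\langle b_r,u_r\rangle\,dr\le\Big((R(c,s)+\epsilon)\,t\int_0^t\|u_r\|^2dr\Big)^{1/2}.$$
Divide by $t$ and let $t\to\infty$ to obtain the bound on the power. ∎

## X. Proof of Theorem 5

*Proof.* Condition on the past at the start of a probe in step $n$, and let $X=\langle b[n],\xi\rangle$. The signs of $\xi$ are independent, so
$$\mathbb EX^2=\|b[n]\|^2/p\ge1/p,\qquad \mathbb EX^4\le3(\mathbb EX^2)^2 .$$
The Paley–Zygmund inequality states that $\Pr[Y>\alpha\mathbb EY]\ge(1-\alpha)^2(\mathbb EY)^2/\mathbb EY^2$ for $Y\ge0$ and $0<\alpha<1$. Taking $Y=X^2$ and $\alpha=1/4$, we get $|X|>1/(2\sqrt p)$ with probability at least $3/16$. On this event,
$$\frac{|z[n]|}{A}>\frac1{2\sqrt p}-\frac{\omega T}2-\eta\ge\omega T+2\eta,$$
so the probe succeeds.

A run of $N$ failed probes therefore starts at any given step with probability at most $(13/16)^N$. A union bound over the $H$ steps and Lemma 1 complete the proof. ∎
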